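# A DICHOTOMY FOR SUPPORT PRECONDITIONING OF FLOATING ELEMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify families of element matrices by how far support preconditioning extends to them. Nodes carry a fixed number of unknowns. Elements of bounded size, along with Laplacian and diagonal terms, are assembled on arbitrary graphs with arbitrary weights. We assume that the elements *float*: every value at one node extends to a state of zero energy. Then exactly one of two things happens. Either one change of basis at the nodes brings all elements within a constant factor of block H-matrices, and the assembled positive definite systems can be solved in nearly linear time. Or limits of Schur complements can express every system of linear equations, and Schur complements have in general no sparse approximation.

For finite families that satisfy an algebraic condition (no shear), the second case is as hard as solving general sparse integer systems. No such condition is needed for rank-one elements. In this model, that settles the question of Boman and Hendrickson about columns with three or more nonzeros.

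**1. Introduction.** Many symmetric positive definite (spd) matrices are given as sums of small symmetric positive semidefinite (spsd) pieces, called elements. The support theory of Boman and Hendrickson [7] bounds the quality of a preconditioner by comparing such sums piece by piece. Its inequalities hold for all spsd matrices, but the preconditioners behind it use only pieces $uu^T$ in which $u$ has at most two nonzeros, of equal magnitude. The last section of [7] conjectures an extension to unequal magnitudes and asks whether three or more nonzeros can be used efficiently. Both are instances of one question: which elements can the method handle?

This question has so far been approached through examples. Nearly linear time solvers are known for diagonally dominant matrices [17], symmetric H-matrices [6, 9, 1], and block diagonally dominant matrices [13]. Some finite element systems reduce to these one element at a time [8, 3]. In the other direction, Kyng and Zhang [15] proved that two-commodity Laplacians, truss stiffness matrices and total variation matrices are as hard as general linear systems. Ding et al. [11] did the same for simplicial complexes. These results, the closest to ours, leave open whether further easy families exist. We know of no earlier classification.

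We give one for all families of floating elements of bounded size, assembled on arbitrary graphs with arbitrary weights together with Laplacian and diagonal terms. Each such family is either *dominant* or *universal* (Theorem 2.4). A dominant family is a family of block H-matrices in disguise. Its spd systems can be solved in nearly linear time, with polylogarithmic dependence on the condition number. In a universal family, limits of Schur complements can add two unknowns and hence encode all linear equations. Schur complements onto $N$ nodes can be approximated with $O(N)$ nonzeros in the first case and can require $\lfloor N^2/4\rfloor$ in the second. A finite universal family without shear (Definition 8.1) is as hard as general sparse integer systems, up to polylogarithmic factors.

Three limitations should be noted. For nonfloating elements with several unknowns per node, we prove only a weaker dichotomy. For universal families with shear, we do not determine the running time. Finally, we restrict the elements and not the mesh; geometric assumptions, as in [10, 14], lead to a different problem.

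The form of the result is modeled on dichotomy theorems for constraint satisfaction [16, 12]. We borrow from universal algebra the connection between distributive lattices, the Chinese remainder theorem and binary constraints [4], and from projective geometry von Staudt's construction of addition. The main new step is a distributive law for support numbers whose constant does not depend on the weights.

In §2 we state the classification, and in §3 we collect basic properties. The distributive law is proved in §4 and the classification in §5. We draw consequences for dominant families in §6 and for universal families in §7. Finite families are treated in §8, and §9 contains examples.

**2. Element families: definitions and concepts.** Each node carries a vector in $V=\mathbb R^r$, where $r$ is fixed. We identify an spsd matrix with its form, $A(x)=x^TAx$, and write $A\preceq B$ if $B-A$ is spsd. The support number $\sigma(A,B)$ is the least $t\ge0$ with $A\preceq tB$. We write $A\lesssim B$ if $\sigma(A,B)$ is bounded by a constant, and $A\approx B$ if also $B\lesssim A$. Constants may depend on the family. Two fixed spsd matrices with the same null space satisfy $A\approx B$. We say that $A$ is *within a factor $c$* of $B$ if $B\preceq A\preceq cB$.

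The Schur complement of $A(x,z)$ onto $x$ is $\operatorname{Sc}(A)(x)=\min_zA(x,z)$. Its null space is the projection of the null space of $A$. Running times count real arithmetic operations.

DEFINITION 2.1. *An* element *on $k$ nodes is an spsd form on $V^k$. It* floats *if its null space projects onto each of the $k$ factors. A* family $\Gamma$ *is a finite or infinite set of elements with $k$ bounded, and it floats if all its elements do. A* $\Gamma$-matrix *is a finite sum of terms. Each term is a nonnegative multiple of an element of $\Gamma$ placed on distinct nodes, of a* spring $\|x_u-x_v\|^2$, *or of an* anchor $\|x_v\|^2$.

Springs and anchors are always allowed, so every class contains the Laplacians with Dirichlet terms. Edges, bars and unsupported elastic elements all float. So does $uu^T$ whenever $u$ is nonzero on at least two nodes.

DEFINITION 2.2. *A* block structure *is a basis of $V$, used at every node, with a partition of its coordinates into blocks. A* link *is a form $\|\alpha x_a\|^2$ or $\|\alpha x_a-\beta Gx_b\|^2$. Here $x_a,x_b$ are distinct blocks of equal size, $\alpha,\beta\ge0$, and $G$ is orthogonal. A* block H-matrix *is a sum of links. The family $\Gamma$ is* dominant *if, for some block structure and some $c$, each of its elements is within a factor $c$ of a block H-matrix.*

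Blocks of size one give the spsd H-matrices [6]. A single block with $\alpha=\beta$ gives the connection Laplacians.

DEFINITION 2.3. *Let $\mathcal C_k$ consist of all Schur complements of $\Gamma$-matrices onto $k$ nodes and all their limits. We call $\mathcal C=\bigcup_k\mathcal C_k$ the* closure *of $\Gamma$. A subspace is* definable *if it is the null space of a member of $\mathcal C$. An* adder *on a space $X$ is a subspace*
$$\operatorname{Add}(U,U_0)=\{(x_1,x_2,x_3)\in U^3: x_1+x_2-x_3\in U_0\},\qquad U_0\subsetneq U\subseteq X .$$
*The family $\Gamma$ is* universal *if some adder on $V$ is definable.*

For $r=1$ the only adder is the null space of $uu^T$ with $u=(1,1,-1)^T$. Our main result is the following.

THEOREM 2.4 (Dichotomy). *Suppose that $\Gamma$ floats or that $r=1$. Then $\Gamma$ is either dominant or universal, and not both.*

**3. Fundamental properties of the closure.** Nothing in this section or the next requires $\Gamma$ to float.

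PROPOSITION 3.1. *The closure is preserved by sums, nonnegative multiples, limits and Schur complements. Hence conjunctions and projections of definable conditions are definable, as are $x_u=x_v$ and $x_v=0$.*

*Proof.* To add two Schur complements, join the two $\Gamma$-matrices at the retained nodes only. Multiples and limits are clear. The minimizer in $\operatorname{Sc}(Q)$ can be chosen linear in the retained variables, and substituting it gives
$$\operatorname{Sc}(Q)\preceq \operatorname{Sc}(Q+\delta I)\preceq \operatorname{Sc}(Q)+O(\delta)I. \tag{3.1}$$
If Schur complements $Q_n$ of $\Gamma$-matrices converge to $Q$, then $\operatorname{Sc}(Q_n+\delta I)\to\operatorname{Sc}(Q+\delta I)$, because $Q+\delta I$ is spd. Now let $\delta\to0$. ∎

PROPOSITION 3.2 (Constraints). *Let $Q(x,z)$ and $E(x,z)$ be in $\mathcal C$, and suppose that for every $x$ some $z$ has $E(x,z)=0$. Then $Q^*(x)=\min\{Q(x,z):E(x,z)=0\}$ is in $\mathcal C$.*

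*Proof.* There is a $\gamma$ such that every $(x,z)$ admits a $z'$ with $E(x,z')=0$ and $Q(0,z-z')\le\gamma E(x,z)$. The triangle and Cauchy–Schwarz inequalities give
$$\operatorname{Sc}(Q+tE)\preceq Q^*\preceq(1+\gamma/t)\operatorname{Sc}(Q+tE). \tag{3.2}$$
Let $t\to\infty$. ∎

In particular, the squared distance to a definable subspace is in $\mathcal C$. It follows that limits of definable subspaces are definable.

We will describe support numbers by ellipsoids. Let $\mathbb B$ be the unit ball, and put
$$K(A)=\{f:\sigma(ff^T,A)\le1\}.$$
By the Rank-1 Support Theorem [7, Theorem 4.4], $K(BB^T)=B\mathbb B$. In particular, $K(A)=A^{1/2}\mathbb B$ depends continuously on $A$. The *parallel sum* [2] is $(A:B)(x)=\min_z\,[A(z)+B(x-z)]$. The next lemma follows from these formulas and the Cauchy–Schwarz inequality.

LEMMA 3.3. *Let $A$ and $B$ be spsd.*

1. *$K(A)\subseteq cK(B)$ if and only if $A\preceq c^2B$.*
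2. *$K(A+B)\subseteq K(A)+K(B)\subseteq\sqrt2\,K(A+B)$.*
3. *$K(A:B)\subseteq K(A)\cap K(B)\subseteq\sqrt2\,K(A:B)$.*
4. *$K(\operatorname{Sc}(A))$ consists of the vectors in $K(A)$ supported on the retained variables.*

DEFINITION 3.4. *For an isomorphism $\tau:Y\to Y'$ between subspaces of $V$, let*
$$R_\tau=\{(x,x'):f^Tx=(\tau f)^Tx'\text{ for all }f\in Y\}.$$
*We call $\tau$ a* transport *if $R_\tau$ is definable, and $Y$ a* port *if the identity on $Y$ is a transport. A matrix $W$ on $V^k$ is a* spring matrix *if the form $W(x-x')$ is in $\mathcal C_{2k}$.*

We write $P_Y$ for the orthogonal projector onto $Y$. Composites of transports are taken on the largest possible domain.

PROPOSITION 3.5.

1. *Sums and intersections of ports are ports. Inverses and composites of transports are transports. The domain of a transport is a port, and ports inside it are mapped to ports.*
2. *The spring matrices on $V$ form a closed convex cone, closed under parallel sums. Their ranges are ports, and $P_Y$ is a spring matrix for every port $Y$.*
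3. *If $\tau$ is a transport and $W$ is a spring matrix with range in its domain, then $\tau W\tau^T$ is a spring matrix.*
4. *Every floating $E\in\mathcal C_2$ can be written $\sum_i(f_i^Tx-(\tau f_i)^Tx')^2$, where $\tau$ is a transport with $R_\tau=\operatorname{Null}(E)$ and $\sum_if_if_i^T$ is a spring matrix.*

*Proof.* For part 1, conjunction gives sums of ports. Joining two relations at an eliminated node gives composites, and in particular intersections of ports. The last claims follow by composing $\tau$, the identity on a port, and $\tau^{-1}$.

Part 2 follows from Propositions 3.1 and 3.2. For part 3, minimize $W(z-z')$ subject to $(z,x),(z',x')\in R_\tau$.

In part 4, floating means that the range of $E$ contains no nonzero vector supported on one node. The range is therefore $\{(f,-\tau f):f\in Y\}$ for an isomorphism $\tau$. Eliminating $x'$ under the constraint $(x'',x')\in R_\tau$ leaves $\sum_i(f_i^T(x-x''))^2$. ∎

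**4. Adders and the distributive law.** A lattice of subspaces that is not distributive contains a *diamond*: three members with a common pairwise sum and a different common pairwise intersection [5]. We show that diamonds produce adders. It is convenient to treat a tuple of $k$ nodes as one *cell*, with values in $V^k$.

LEMMA 4.1 (Diamond). *Let $N_1,N_2,N_3\subseteq R\subseteq V^k$ have pairwise sums $U$ and pairwise intersections $N_0\ne U$. Write $x\equiv_ix'$ if $x,x'\in R$ and $x-x'\in N_i$. Then $\operatorname{Add}(U,N_1)$ is a projection of a conjunction of conditions $x\equiv_ix'$ and $x=0$ on finitely many cells.*

*Proof.* We have $x\in U$ exactly when $x\equiv_1z\equiv_20$ for some $z$. Choose coordinates $(a,b)$ on $U/N_0$ in which $N_1,N_2,N_3$ become $a=0$, $b=0$, $a+b=0$. For $x_1,x_2,x_3\in U$, impose
$$x_2\equiv_1p\equiv_20,\qquad p\equiv_3q\equiv_10,\qquad x_1\equiv_1s\equiv_2q,\qquad s\equiv_3t\equiv_20 .$$
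These conditions are solvable, and they force $p=(a_2,0)$, $q=(0,a_2)$, $s=(a_1,a_2)$ and $t=(a_1+a_2,0)$. The further condition $t\equiv_1x_3$ says $a_1+a_2=a_3$. ∎

LEMMA 4.2 (Flag). *Let $X=X^1\oplus\dots\oplus X^s$ and $X^{\le j}=X^1\oplus\dots\oplus X^j$. For every adder on $X$ there is a $j$ such that restricting it to $X^{\le j}$ and projecting onto $X^j$ gives an adder on $X^j$. In particular, if an adder on cells is definable, then $\Gamma$ is universal.*

*Proof.* Take the least $j$ with $U\cap X^{\le j}\not\subseteq U_0$. Let $U'$ and $U_0'$ be the projections of $U\cap X^{\le j}$ and $U_0\cap X^{\le j}$. Since $U\cap X^{\le j-1}\subseteq U_0$, a vector in $U\cap X^{\le j}$ lies in $U_0$ exactly when its projection lies in $U_0'$. So $U_0'\ne U'$, and the result is $\operatorname{Add}(U',U_0')$. For the last claim, let the summands be the nodes of a cell. ∎

PROPOSITION 4.3. *If $\Gamma$ is not universal, then the ports form a distributive lattice. Moreover, a vector belongs to a definable subspace $R$ whenever its restriction to each pair of nodes extends to a member of $R$.*

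*Proof.* Consider the subspaces $N\subseteq R$ for which the condition "$x,x'\in R$ and $x-x'\in N$" is definable. They form a lattice, which is distributive by Lemmas 4.1 and 4.2. For $R=V$ they are the orthogonal complements of the ports.

In general the lattice contains $N_i=\{x\in R:x_i=0\}$. Given a vector $\xi$ as in the statement, choose $x^{(i)}\in R$ with value $\xi_i$ at node $i$. Then $x^{(i)}-x^{(j)}\in N_i+N_j$. If $x\in R$ agrees with $\xi$ at the nodes $i<l$, then
$$x-x^{(l)}\in\bigcap_{i<l}(N_i+N_l)=\Big(\bigcap_{i<l}N_i\Big)+N_l .$$
So $x$ can be corrected to agree at node $l$ as well. ∎

Null spaces alone do not control support numbers when the weights vary. The next theorem supplies the uniform constant that we need.

THEOREM 4.4 (Distributive Support). *Suppose $\Gamma$ is not universal. For every $k$ there is a $C$ with the following property. If $E\in\mathcal C_k$, if $W_1,W_2,W_3$ are spring matrices on $V^k$, and if $K_i=K(E+W_i)$, then*
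$$K_1\cap(K_2+K_3)\subseteq C\,\big[(K_1\cap K_2)+(K_1\cap K_3)\big].$$

*Proof.* It suffices to treat spd $E$, since we can add $\delta I$ and let $\delta\to0$ by compactness. Suppose that no constant works, and choose $E_n$ and $W_{i,n}$ for which $C=n$ fails. In this proof, $\lesssim$ and $\approx$ refer to constants independent of $n$, and we pass to subsequences freely. We construct an adder in three steps.

*A diamond of sequences.* Call a sequence $A=(A_n)$ *admissible* if $E_n\lesssim A_n$ and $\mathcal C_{2k}$ contains forms
$$Q^A_n(x,x')\approx A_n(x-x')+E_n(x)+E_n(x').$$
The three sequences $E_n+W_{i,n}$ are admissible, and so is the sum of two admissible sequences. So is their parallel sum. To see this, take $\min_z[Q_n^A(x,z)+Q_n^{A'}(z,x')]$ and absorb the extra term using $E_n(z)\lesssim E_n(x)+A_n(x-z)$.

Associate with $A$ the vector space of sequences $(f_n)$ such that $f_n\in cK(A_n)$ for some fixed $c$. By Lemma 3.3, sums, parallel sums and $\lesssim$ correspond to sums, intersections and inclusion of these spaces. They therefore form a lattice of subspaces, which by our choice is not distributive. A diamond in it gives admissible sequences $A^1,A^2,A^3,S,Z$ with
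$$A^i_n+A^j_n\approx S_n,\qquad A^i_n:A^j_n\approx Z_n\quad(i\ne j),\qquad \sigma(S_n,Z_n)\to\infty .$$

*An adder in moving coordinates.* Write $S_n=(D_nG_n)^T(D_nG_n)$, with $D_n$ positive diagonal and $G_n$ orthogonal. Use the coordinates $y=D_nG_nx$ on every cell. Then $S_n$ becomes $I$ and all the forms above become bounded, so we may assume that they converge. We denote limits by bars.

Let $N_i=\operatorname{Null}(\bar A^i)$, $U=\operatorname{Null}(\bar Z)$ and $R=\operatorname{Null}(\bar E)$. Then $0\ne U\subseteq R$. Each $\bar A^i+\bar A^j$ is spd, so $N_i\cap N_j=0$. For the same reason the parallel sums converge to $\bar A^i:\bar A^j$, so $N_i+N_j=U$. The limit of $Q_n^{A^i}$ has as its null space the relation $\equiv_i$ of Lemma 4.1. The form $S_n'(x)=Q_n^S(x,0)$ is in $\mathcal C_k$ by Proposition 3.2, and its limit $\bar S'$ is spd.

Let $Q_n\in\mathcal C$ be the sum of these forms over the conditions in Lemma 4.1, with $S_n'$ used for the conditions $x=0$. It lives on three cells $x_1,x_2,x_3$ and some auxiliary cells. In the coordinates $y$, it converges to a form $\bar Q$ whose null space projects onto $\operatorname{Add}(U,N_1)$.

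*Return to fixed coordinates.* We may assume that $G_n\to G$ and that every ratio of diagonal entries of $D_n$ converges in $[0,\infty]$. Put two coordinates in the same *level* if their ratio has a finite positive limit. Order the levels $X^1,\dots,X^s$ from the largest entries to the smallest. Let $j$ be given by Lemma 4.2, and let $\gamma_n$ be an entry of level $j$. Then $D_n/\gamma_n$ converges on $X^j$ to an invertible matrix $D$. For $\delta>0$, the form
$$T_n(t_1,t_2,t_3)=\min_x\Big\{\gamma_n^{-2}\Big(Q_n(x)+\delta\sum_cS_n'(x_c)\Big)+\sum_{i=1}^3\|t_i-x_i\|^2\Big\}$$
is in $\mathcal C_{3k}$. Here $c$ runs over all cells of $Q_n$.

Change to the variables $y_c=\gamma_n^{-1}D_nG_nx_c$, with one exception. In cells $i=1,2,3$, at levels after $j$, use the components $w_i$ of $G_nx_i$ instead. The corresponding components of $y_i$ are then $o(1)w_i$. The components of $G_nx_i$ at levels before $j$ are $o(1)y_i$. So the form in braces converges to
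$$\bar Q(y)+\delta\sum_c\bar S'(y_c)+\sum_{i=1}^3\Big(\|(Gt_i)^{<j}\|^2+\|(Gt_i)^j-D^{-1}y_i^j\|^2+\|(Gt_i)^{>j}-w_i\|^2\Big),$$
where now $y_1,y_2,y_3\in X^{\le j}$, and superscripts select levels.

This form is positive definite in $(y,w)$, so $T_n$ converges to its Schur complement. Letting $\delta\to0$ as in (3.1), we obtain a member of $\mathcal C_{3k}$. Its null space consists of the triples for which $(Gt_i)^{<j}=0$ and the three vectors $D(Gt_i)^j$ satisfy the adder on $X^j$. This is an adder on cells, so $\Gamma$ is universal by Lemma 4.2, a contradiction. ∎

The first consequence is that interactions among three or more nodes are never essential. Let $E_{ij}$ denote the Schur complement of $E$ onto nodes $i$ and $j$. Note that $E_{ij}\preceq E$.

THEOREM 4.5 (Two-Node Support). *If $\Gamma$ is not universal and $k\ge2$, then every $E\in\mathcal C_k$ satisfies $E\approx\sum_{i<j}E_{ij}$, with constants depending only on $\Gamma$ and $k$.*

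*Proof.* Write $C$ for any such constant. Let $K=K(E)$, let $V_J$ be the space of vectors supported on the nodes in $J$, and let $L_J=K+V_J$. Apply Theorem 4.4 to arbitrarily large multiples of the projectors onto the spaces $V_J$. This gives
$$L_i\cap(L_J+L_{J'})\subseteq C[(L_i\cap L_J)+(L_i\cap L_{J'})],$$
and by repetition $L_i\cap L_J\subseteq C\sum_{j\in J}(L_i\cap L_j)$.

Let $f\in K$ be supported on $\{i\}\cup J$, where $i\notin J$ and $|J|\ge2$. Its component $f_i$ at node $i$ lies in $L_i\cap L_J$. Hence $f_i=\sum_{j\in J}g_j$, where
$$g_j=a_j+u_j=b_j+v_j,\qquad a_j,b_j\in CK,\quad u_j\in V_i,\quad v_j\in V_j .$$
The vectors $u_j-v_j=b_j-a_j$ and $f_i-\sum_ju_j=\sum_ja_j$ lie in $CK$, and each is supported on at most two nodes. Subtracting all of them from $f$ leaves a vector in $CK$ supported on $J$. By induction, $K\subseteq C\sum_{i<j}(K\cap V_{\{i,j\}})$. Lemma 3.3 completes the proof. ∎

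COROLLARY 4.6. *If $\Gamma$ is not universal, then every $E\in\mathcal C_N$ is within a factor depending only on $\Gamma$ and $N$ of some $BB^T$. Here $B$ has at most $rN$ columns, each supported on at most two nodes.*

*Proof.* Write $\sum E_{ij}=\tilde B\tilde B^T$, with at most $rN^2$ columns of this kind, and let $B$ be a column basis of maximum volume. By Cramer's rule, $\tilde B=BW$ with all $|w_{ij}|\le1$. Thus $BB^T\preceq\tilde B\tilde B^T\preceq\|W\|_F^2BB^T$. Now rescale $B$. ∎

**5. Main classification result.** We first show that the ports account for all spring matrices, however ill conditioned.

PROPOSITION 5.1. *If $\Gamma$ is not universal, there is a $C$ such that every spring matrix on $V$ is within a factor $C$ of a sum $\sum_Yw_YP_Y$, with $Y$ ranging over ports and $w_Y\ge0$.*

*Proof.* We begin with a claim: if spring matrices $W_n$ converge to a matrix with range $Y$, then $P_Y\lesssim W_n$ for large $n$.

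Let $K_n=K(W_n)$ and $\mathbb B_Y=Y\cap\mathbb B$. After a fixed rescaling, there are positive $\delta_n\to0$ such that every $f\in\mathbb B_Y$ can be written $f'+e$ with $f'\in K_n$ and $\|e\|\le\delta_n$. Then $e\in\delta_n\mathbb B\cap(\mathbb B_Y+K_n)$. Theorem 4.4, applied with $E=0$ to $\delta_n^2I$, $P_Y$ and $W_n$, gives $e\in C\delta_n\mathbb B_Y+CK_n$. So for large $n$,
$$\mathbb B_Y\subseteq(1+C)K_n+\tfrac12\mathbb B_Y .$$
Iterating gives $\mathbb B_Y\subseteq2(1+C)K_n$, which proves the claim.

Now suppose that the best constants in the proposition tend to infinity along a sequence $W_n$. We may assume that the rank $q$ is fixed. Let $\lambda_{1,n}\ge\dots\ge\lambda_{q,n}$ be the positive eigenvalues. Along a subsequence, each bounded spring matrix $(W_n/\lambda_{j,n}):I$ converges. It has $j$ eigenvalues that are at least $1/2$, so the range of its limit is a port $Y_j$ with $\dim Y_j\ge j$. By the claim,
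$$W_n^0=\sum_j\lambda_{j,n}P_{Y_j}\lesssim W_n .$$
The $j$th largest eigenvalue of $W_n^0$ is at least $\lambda_{j,n}$. On the range of $W_n$, the generalized eigenvalues of $(W_n^0,W_n)$ are thus bounded above and have product at least one. So they are also bounded below, a contradiction. ∎

The next lemma constructs the block structure. A nonzero member $p$ of a lattice of subspaces is *irreducible* if the sum $p^-$ of the members properly contained in it is not $p$. A group $\mathcal G\subseteq GL(p)$ is *bounded up to scale* if the maps $g/|\det g|^{1/\dim p}$, for $g\in\mathcal G$, are bounded.

LEMMA 5.2 (Blocks). *Let $\mathcal L$ be a distributive lattice of subspaces of $V$ containing $0$ and $V$. Let $\mathcal T$ be a set of isomorphisms between members of $\mathcal L$, closed under inverses, that send members to members. For each irreducible $p$, let $\mathcal G(p)$ be the group of automorphisms of $p$ obtained by restricting composites from $\mathcal T$. Suppose that each $\mathcal G(p)$ is bounded up to scale. Then there are matrices $\Phi_p$, one for each irreducible $p$, such that:*

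1. *for every $Y\in\mathcal L$, the columns of the $\Phi_p$ with $p\subseteq Y$ form a basis of $Y$;*
2. *if $p$ lies in the domain of $\tau\in\mathcal T$, then $\tau\Phi_p=\beta\,\Phi_{\tau p}G^T$ for some $\beta>0$ and some orthogonal $G$.*

*Proof.* Call two irreducibles equivalent if a composite maps one onto the other. In each class choose one member $p$. Averaging over the compact closure of the normalized group gives an inner product for which $\mathcal G(p)$ consists of similarities. Transfer this inner product to each other member of the class along some composite. Every composite between irreducibles is then a similarity.

Let $C_p$ be the orthogonal complement of $p^-$ in $p$, and let $\Phi_p$ be an orthonormal basis of $C_p$. Part 2 holds because $\tau p^-=(\tau p)^-$.

By induction on dimension, each $Y$ is spanned by the $C_p$ with $p\subseteq Y$. Suppose there were a dependence $\sum c_p=0$ with nonzero $c_p\in C_p$, and let $p$ be maximal among those that occur. Distributivity would give $c_p\in\sum_{q\ne p}(p\cap q)\subseteq p^-$, which is impossible. ∎

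In particular, $\mathcal L$ is finite. The coordinates $x^{(p)}=\Phi_p^Tx$ form a block structure in which
$$\|\Phi_p^Tx-(\tau\Phi_p)^Tx'\|^2=\|x^{(p)}-\beta Gx'^{(\tau p)}\|^2 \tag{5.1}$$
is a link.

*Proof of Theorem 2.4.* Suppose that $\Gamma$ is not universal. If $r=1$, every spsd form on at most two nodes is a sum of links, so $\Gamma$ is dominant by Theorem 4.5.

Now let $\Gamma$ float. We apply Lemma 5.2 to all ports and all transports. By Propositions 3.5 and 4.3, only boundedness remains to be checked.

Let $\tau$ be a transport of an irreducible port $p$ onto itself. It induces a map $\bar\tau$ on $p/p^-$, and $\mu(\tau)=|\det\bar\tau|^{1/\dim(p/p^-)}$ is multiplicative. By Proposition 5.1, $\tau P_p\tau^T$ is within a factor $C$ of a sum $\sum_{Y\subseteq p}w_YP_Y$. Therefore $\tau P_p\tau^T\succeq w_pP_p$. Passing to the quotient by $p^-$ removes every term except that of $p$, so $\mu(\tau)^2\le Cw_p$. Thus the least singular value of $\tau$ is at least $\mu(\tau)/\sqrt C$. The same bound for $\tau^{-1}$ gives $\|\tau\|\le\sqrt C\,\mu(\tau)$. So $\tau$ has condition number at most $C$, and the lemma applies.

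Let $E\in\Gamma$. A floating element on one node is zero. Otherwise $E\approx\sum E_{ij}$ by Theorem 4.5, and each $E_{ij}$ floats. Let $\tau$ and $W=\sum f_lf_l^T$ be given for $E_{ij}$ by Proposition 3.5. There are finitely many ports, and $P_Y\approx\sum_{p\subseteq Y}\Phi_p\Phi_p^T$ for each. Hence Proposition 5.1 gives $W\approx\sum_pw'_p\Phi_p\Phi_p^T$ for some $w_p'\ge0$. Applying the linear map $f\mapsto(f,-\tau f)$ to both sides shows that $E_{ij}$ is equivalent to the sum of the links (5.1) with weights $w_p'$. All constants are independent of $E$, so $\Gamma$ is dominant.

Finally, suppose that $\Gamma$ is dominant. On each block define
$$\nu(x,y)=x\max\{0,\,1-\|x-y\|/\|x\|\},\qquad \nu(0,y)=0 .$$
This is soft thresholding of $x$ at level $\|x-y\|$. It is 1-Lipschitz in $x$ and in the level, and it commutes with similarities. So every link $L$ satisfies
$$L(\nu(x,y))^{1/2}\le L(x)^{1/2}+L(x-y)^{1/2}.$$
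Summing, we find that $A(\nu(x,y))\le C[A(x)+A(x-y)]$ for all $\Gamma$-matrices $A$, with one constant $C$. The inequality passes to Schur complements, by extending $x$ and $x-y$ optimally, and then to limits. Hence definable subspaces are closed under $\nu$.

But for $\xi\in U\setminus U_0$, the adder $\operatorname{Add}(U,U_0)$ contains $(\xi,0,\xi)$ and $(0,\xi,\xi)$. It does not contain their image $(0,0,\xi)$ under $\nu$. So $\Gamma$ is not universal. ∎

We remark that the links of an element can be computed in constant time once the block structure of this proof is known. For $w_p'$ one may take the trace of the corresponding diagonal block of $W$ in the basis $(\Phi_p)$.

**6. Preconditioning dominant families.** The algorithms in this section are known; the classification tells us where they apply. A block matrix $M$ is *block diagonally dominant* (bDD) if $M_{aa}\succeq\big(\sum_{b\ne a}\|M_{ab}\|_2\big)I$ for all $a$. Kyng et al. [13, Theorems 1.2, 1.3, 3.1 and Lemma B.3] prove the following for spd bDD matrices with fixed block size, $n$ block rows and $m$ nonzero blocks.

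- A randomized algorithm solves a system to relative error $\epsilon$ in the energy norm in $m\log^{O(1)}m\,\log(1/\epsilon)$ operations.
- The matrix is within a constant factor of a triangular factorization with $O(n)$ nonzeros, and also of a bDD matrix with $O(n)$ nonzeros.
- Its Schur complements are bDD.

They work over $\mathbb C$, and taking real parts gives real preconditioners.

THEOREM 6.1. *Let $\Gamma$ be dominant, and suppose that it floats or that $r=1$. Let $A$ be an spd $\Gamma$-matrix on $n$ nodes, given as a sum of $m$ terms.*

1. *Given a bound $\kappa$ on its condition number, a randomized algorithm solves $Ax=b$ to relative error $\epsilon$ in the $A$-norm in $m\log^{O(1)}(m\kappa)\log(1/\epsilon)$ operations.*
2. *$A$ has a preconditioner with bounded condition number that can be applied in $O(n)$ operations.*
3. *Every Schur complement of $A$ onto $N$ nodes is within a constant factor of a matrix with $O(N)$ nonzeros.*

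*Proof.* Change basis and replace each term by its links. By splitting [7, Proposition 2.5], the result is a block H-matrix $H\approx A$. Replace each block by a scalar and each $G$ by 1 to obtain an spsd matrix $\hat H$ with nonpositive off-diagonal entries. If $s>0$ and $(\hat H+\lambda I)s\ge0$, then multiplying block $a$ by $s_a$ on both sides makes $H+\lambda I$ bDD. Smaller blocks can be padded with uncoupled unknowns.

We find $s$ by continuation, as in [1]; see also [9]. For $\lambda=\|\hat H\|_\infty$, the all-ones vector $e$ works. Given $s$ for $\lambda$, we have a fast solver for $\hat H+\lambda I$, which preconditions $\hat H+(\lambda/2)I$ within a factor 2. Use it to find $s'$ with
$$\|(\hat H+(\lambda/2)I)s'-e\|_\infty\le1/2 .$$
The inverse of this matrix is entrywise nonnegative, so $s'>0$, and $s'$ works for $\lambda/2$. After $O(\log(m\kappa))$ halvings we have $H+\lambda I\approx A$. All three parts now follow from the quoted results. ∎

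**7. Universal families.** We first show that part 3 of Theorem 6.1 fails for universal families in the strongest way, even if the approximation factor may depend on $N$.

THEOREM 7.1. *Let $\Gamma$ be universal. For all $N$ and $c$, some Schur complement of an spd $\Gamma$-matrix onto $N$ nodes is not within a factor $c$ of any matrix with fewer than $\lfloor N^2/4\rfloor$ nonzeros.*

*Proof.* Let $\operatorname{Add}(U,U_0)$ be definable. For a subspace $\mathcal Z\subseteq\mathbb R^N$, let $R_{\mathcal Z}$ consist of the $x\in U^N$ whose class modulo $U_0^N$ lies in $\mathcal Z\otimes(U/U_0)$. Equations with integer coefficients can be built from additions and copies, so $R_{\mathcal Z}$ is definable when $\mathcal Z$ is rational. By taking limits, it is definable for every $\mathcal Z$.

Suppose that $s$ nonzeros always suffice for the factor $c$. By compactness they also suffice for every member of $\mathcal C_N$. Then every $R_{\mathcal Z}$ is the null space of a matrix with at most $s$ nonzeros. These matrices form a semialgebraic set of dimension at most $s$, while the subspaces $\mathcal Z$ of dimension $\lfloor N/2\rfloor$ form a set of dimension $\lfloor N^2/4\rfloor$. Semialgebraic maps do not increase dimension. ∎

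Together with Corollary 4.6, this gives a weaker dichotomy for all families, floating or not. If the approximation factor may depend on $N$, then either $O(N)$ nonzeros always suffice or $\lfloor N^2/4\rfloor$ are sometimes needed.

To obtain statements about running time, we must control the cost of taking limits.

DEFINITION 7.2. *A form $Q\in\mathcal C$ is* cheap *if, for every small $\eta>0$, a $\Gamma$-matrix with the following properties can be written down in $\log^{O(1)}(1/\eta)$ operations. Its spectrum lies in $[\eta^{O(1)},\eta^{-O(1)}]$, and its Schur complement is within $\eta$ of $Q$ in norm. The null space of a cheap form is also called cheap.*

Elements, springs and anchors are cheap, and so are sums of cheap forms. If $\|Q'-Q\|\le\eta$, then $Q\preceq Q'+\eta I\preceq Q+2\eta I$. By (3.1), Schur complements of cheap forms are therefore cheap. Lemmas 4.1 and 4.2, Proposition 4.3 and part 1 of Proposition 3.5 use only conjunction and projection. So they remain true when "definable" is replaced by "cheap" throughout.

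DEFINITION 7.3. *The family $\Gamma$ is* complete *if the following reduction exists. The input is an integer matrix $B$ of full row rank with $m$ nonzeros, and a number $M\ge m+1$ that bounds its entries and $\|(BB^T)^{-1}\|$. In $m\log^{O(1)}M$ operations, the reduction builds an spd $\Gamma$-matrix $A$ of condition number $M^{O(1)}$ and a sparse matrix $F$ such that*
$$F^TA^{-1}F\approx(BB^T)^{-1}.$$

A solver for $A$ then yields a preconditioner for $BB^T$ with bounded condition number. Inexact solves suffice, since the error in the Schur complement norm is at most the error in the $A$-norm. So a nearly linear time solver for a complete family would give one for all sparse integer least squares problems with polynomially bounded entries and condition number. The following reduction adapts the idea of [15] to an arbitrary adder.

THEOREM 7.4. *If some adder on $V$ is cheap, then $\Gamma$ is complete. In particular, a universal family becomes complete when one suitable three-node element of its closure is adjoined.*

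*Proof.* Compute $B^T\xi$ from $\xi$ by a circuit with $g=O(m\log M)$ gates, using binary multiplication. Each gate produces zero, a copy, or the sum or difference of two distinct wires. Give each wire a node.

Let $\operatorname{Add}(U,U_0)$ be the null space of the cheap form $Q$. Let $a$ and $c$ denote the components of a node in $U\cap U_0^\perp$ and in $U^\perp$. Then
$$Q\approx Q_0=\|a_1+a_2-a_3\|^2+\textstyle\sum_i\|c_i\|^2 .$$
Represent zero gates by anchors, copies by springs, and sums and differences by $Q_0$, all with weight $t$. Add unit anchors at the outputs and anchors of weight $\delta$ at all wires. Call the result $A_0$.

In a suitable orthonormal basis of $V$, the matrix $A_0$ is a direct sum of scalar forms. The one belonging to a unit vector $f\in U\cap U_0^\perp$ is
$$t\|\rho\|^2+\|B^T\xi+\Psi\rho\|^2+\delta\|w\|^2 .$$
Here $w$ is the vector of wire values, $\xi$ holds the inputs, and $\rho$ holds the residuals of the gates. The map $(\xi,\rho)\mapsto w$, and hence $\Psi$, has norm at most some $\Lambda=M^{O(1)}$. Take $t=\Lambda^2$ and $\delta=1/(M\Lambda^2)$. The minimum over $\rho$ is then between $\frac12\|B^T\xi\|^2$ and $2\|B^T\xi\|^2$. If $F$ places $f$ at each input node, it follows that $F^TA_0^{-1}F\approx(BB^T)^{-1}$.

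Replacing $Q_0$ by $Q$ changes the form by a constant factor. Now replace each copy of $Q$ by a $\Gamma$-matrix with accuracy $\eta=\delta/(2tg)$. This changes the Schur complement onto the wires by at most $\delta/2$ in norm, which the anchors absorb. The resulting matrix $A$ has the required size and spectrum. ∎

**8. Finite families.** For a finite floating family, only one phenomenon can prevent a definable adder from being replaced by a cheap one. By Proposition 3.5, the null space of each $E_{ij}$ with $E\in\Gamma$ is $R_\tau$ for some $\tau$. Let $\mathcal T$ be the set of these maps; it is closed under inverses. For a nonzero subspace $Y\subseteq V$, let $\mathcal G(Y)$ be the group of automorphisms of $Y$ obtained by restricting composites from $\mathcal T$.

DEFINITION 8.1. *A floating family has* shear *if some $\mathcal G(Y)$ is not bounded up to scale, although each of its members has all its eigenvalues of one modulus.*

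THEOREM 8.2. *Let $\Gamma$ be finite. Suppose that it floats and has no shear, or that $r=1$. Then $\Gamma$ is dominant or complete.*

*Proof.* By Theorem 7.4 we may assume that no adder is cheap. By the cheap version of Proposition 4.3, the cheap ports form a distributive lattice $\mathcal L$, and each element $E$ on at least two nodes has the same null space as $\sum E_{ij}$. As $\Gamma$ is finite, $E\approx\sum E_{ij}$. This settles the case $r=1$.

In the floating case, let $p$ be irreducible in $\mathcal L$ and let $\tau\in\mathcal G(p)$. The relation $R_\tau$ is cheap. We claim that all eigenvalues of $\tau$ have the same modulus. Otherwise choose $\lambda$ strictly between two consecutive moduli. Write $p=p_+\oplus p_-$, where $p_+$ and $p_-$ are the invariant subspaces for the moduli above and below $\lambda$.

Form two chains $z_0,\dots,z_\ell$ and $z_0',\dots,z_\ell'$, with consecutive nodes constrained by $R_\tau$. Join $z_0$ to $z_0'$ by a spring of weight $\lambda^{-2\ell}$, and join $z_\ell$ to a new node $x$ by a unit spring. Eliminating everything except $x$ and $x'=z_\ell'$ leaves the spring matrix
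$$(T_\ell T_\ell^T):I=I-(I+T_\ell T_\ell^T)^{-1},\qquad T_\ell=\lambda^{-\ell}\tau^\ell P_p .$$
The right side is 1-Lipschitz in $T_\ell$. Up to an exponentially small error, $T_\ell$ has range $p_+$ and exponentially large nonzero singular values. So this matrix converges to $P_{p_+}$ exponentially fast in $\ell$.

The constraints can be corrected one node at a time, so in (3.2) we have $\gamma=e^{O(\ell)}$. The minimizer also has norm $e^{O(\ell)}$. Thus, for a large constant $C$, we may enforce the constraints with weight $e^{C\ell}$, add anchors of weight $e^{-C\ell}$, and realize each copy of $R_\tau$ to accuracy $e^{-3C\ell}$. Taking $\ell=O(\log(1/\eta))$ shows that $p_+$ is a cheap port. The same argument for $\tau^{-1}$ applies to $p_-$. This contradicts the irreducibility of $p$ and proves the claim.

Since there is no shear, $\mathcal G(p)$ is bounded up to scale, and Lemma 5.2 applies to $\mathcal L$ and $\mathcal T$. Each $E_{ij}$ has the same null space as a sum of links (5.1). Hence $\Gamma$ is dominant. ∎

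For rank-one elements the criterion is explicit, and finiteness is not needed.

COROLLARY 8.3 (Columns). *Let $\Gamma$ be a family of elements $uu^T$, where each $u$ is nonzero on at least two nodes. Either there is a basis of $V$ in which every $u$ has exactly two nonzeros, and Theorem 6.1 applies, or $\Gamma$ is complete.*

*Proof.* Suppose that no adder is cheap. If $u$ were nonzero on three nodes, the null space of $uu^T$ would project onto every pair of nodes, contrary to the cheap version of Proposition 4.3. So $u=(f,f')$, and the lines spanned by $f$ and $f'$ are cheap ports. Distinct lines in a distributive lattice are linearly independent. Choose a basis containing a vector from each line that occurs. ∎

Thus, when graphs and weights are unrestricted, floating columns with three or more nonzeros are either two-nonzero columns in another basis or as hard as the general problem.

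**9. Examples.** We take $r=2$ throughout.

**9.1. Two commodities.** The columns $(f,-f)$ with $f=(1,0)$, $(0,1)$ and $(1,1)$ generate the two-commodity Laplacians. No basis gives each of them two nonzeros, so the family is complete, in agreement with [15]. Any two of the three columns form a dominant family.

**9.2. Nonorthogonal connections.** Consider elements $\|x_2-Tx_1\|^2$ with $T$ invertible. In a dominant family, the graph of each $T$ is cut out by links. With one block, all the maps $T$ must be similarities for a common inner product. With two blocks, they must all be monomial in a common basis, so their squares commute. The pair
$$T_1=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad T_2=\begin{pmatrix}2&1\\0&1\end{pmatrix}$$
fails both tests. It has no shear, because the eigenvalues of $T_1$ differ in modulus. By Theorem 8.2 it is complete. So the orthogonality assumed in [13] cannot be weakened to a bound on the condition number of the connection, unless general sparse systems can be solved equally fast.

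**9.3. A family with shear.** Let $\Gamma$ consist of $\|x_2-Jx_1\|^2$, where $J=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. This models a beam segment with a deflection and a slope at each end. Since $J$ is not a similarity for any inner product and $J^2$ is not diagonalizable, the family is not dominant. It is therefore universal. However, no adder is cheap, so the method of Theorem 8.2 cannot reach it.

To see this, let $Q$ have null space $\operatorname{Add}(U,U_0)$, and fix $\xi\in U\setminus U_0$. Suppose that a $\Gamma$-matrix with $m\le\eta^{-1/10}$ terms has a Schur complement within $\eta$ of $Q$. Call a two-node term *heavy* if its weight is at least $\eta^{1/2}$. We have $\|J^l\|\le1+|l|$ for all integers $l$. So if heavy terms connect $u$ to $v$, a vector of energy $O(\eta)$ satisfies
$$\|x_v\|\le(1+m)\|x_u\|+O(m^2\eta^{1/4}).$$
Both $(\xi,0,\xi)$ and $(\xi,-\xi,0)$ extend to such vectors. For small $\eta$, the heavy component of the first node therefore contains neither of the other two. Setting one of these extensions to zero outside that component gives an extension of $(\xi,0,0)$ with energy $O(\eta+m^3\eta^{1/2})$. This tends to zero, although $Q(\xi,0,0)>0$, a contradiction.

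**10. Summary and future work.** For floating elements of bounded size on arbitrary weighted graphs, we have determined when Schur complements can always be sparsified. This is possible exactly when the elements are uniformly equivalent to block H-matrices in one basis, and then nearly linear time solvers exist. For all other floating families, the closure contains a single element that makes the class complete. For finite families without shear, and for floating columns, the family is already complete as it stands.

Two questions remain. The first is the running time for universal families with shear, where §9.3 shows that simulating an adder can have polynomial cost. The second concerns nonfloating elements with $r>1$. There Theorems 4.5 and 7.1 still apply, but we do not know whether every family that is not universal has a nearly linear time solver.

**REFERENCES**

[1] A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford. Perron–Frobenius theory in nearly linear time: Positive eigenvectors, M-matrices, graph kernels, and other applications. In *Proc. SODA*, 2019.

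[2] W. N. Anderson, Jr. and R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.*, 26:576–594, 1969.

[3] H. Avron, G. Shklarski, and S. Toledo. On element SDD approximability. arXiv:0911.0547, 2009.

[4] K. A. Baker and A. F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.*, 143:165–174, 1975.

[5] G. Birkhoff. *Lattice Theory*. American Mathematical Society, third edition, 1967.

[6] E. G. Boman, D. Chen, O. Parekh, and S. Toledo. On factor width and symmetric H-matrices. *Lin. Alg. Appl.*, 405:239–248, 2005.

[7] E. G. Boman and B. Hendrickson. Support theory for preconditioning. *SIAM J. Matrix Anal. Appl.*, 25(3):694–717, 2003.

[8] E. G. Boman, B. Hendrickson, and S. Vavasis. Solving elliptic finite element systems in near-linear time with support preconditioners. *SIAM J. Numer. Anal.*, 46(6):3264–3284, 2008.

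[9] S. I. Daitch and D. A. Spielman. Faster approximate lossy generalized flow via interior point algorithms. In *Proc. STOC*, 2008.

[10] S. I. Daitch and D. A. Spielman. Support-graph preconditioners for 2-dimensional trusses. arXiv:cs/0703119, 2007.

[11] M. Ding, R. Kyng, M. Probst Gutenberg, and P. Zhang. Hardness results for Laplacians of simplicial complexes via sparse-linear equation complete gadgets. In *Proc. ICALP*, 2022.

[12] T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. *SIAM J. Comput.*, 28(1):57–104, 1998.

[13] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, and D. A. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. In *Proc. STOC*, 2016. Statement numbers refer to arXiv:1512.01892.

[14] R. Kyng, R. Peng, R. Schwieterman, and P. Zhang. Incomplete nested dissection. In *Proc. STOC*, 2018. arXiv:1805.09442.

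[15] R. Kyng and P. Zhang. Hardness results for structured linear systems. In *Proc. FOCS*, 2017. arXiv:1705.02944.

[16] T. J. Schaefer. The complexity of satisfiability problems. In *Proc. STOC*, 1978.

[17] D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 35(3):835–885, 2014.
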